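# Seven-Round Fault Diagnosis and Five-Round Cheater Detection in Large Systems with an Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of mutual checking a supervisor needs to identify all the cheaters among $n$ participants, when the cheaters collude but form a strict minority. Our results concern deterministic algorithms and sufficiently large $n$, and they count rounds rather than the supervisor's running time. For parallel fault diagnosis, where each participant takes part in one test per round, we show that seven rounds suffice. This improves the ten-round bound of Beigel, Hurwood, and Kahale from 1994. For Goodrich's model of grid computations without traitors, we show that five rounds suffice, with at most five extra copies of any task. His protocols need nine rounds for an arbitrary minority and tolerate 10% cheaters in five. Finally, if cheaters are allowed to answer replicated tasks correctly, we show that three rounds of grid checking fail for some fraction of cheaters below one half, whatever the replication factor.

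## 1 Introduction

The supervisor of a grid computation hands out tasks because he cannot afford to perform them. For the same reason he cannot afford to check the answers, so he asks the participants to repeat each other's tasks. Agreement proves little, however, since two cheaters can arrange to return the same wrong answer.

Goodrich [8] showed that the supervisor can nevertheless catch every cheater by organizing the checks in a few adaptive rounds. His fast protocols tolerate only a small percentage of cheaters, and his protocol for an arbitrary minority is considerably slower. We ask how much of this slowdown is necessary.

### 1.1 Previous Related Work

The underlying problem is the fault diagnosis problem of Preparata, Metze, and Chien [9], in which processors test one another and only the reports of good processors are reliable. It cannot be solved in general without a good majority. In its parallel version, the tests of a round form a matching. Beigel, Kosaraju, and Sullivan [3] showed that a constant number of rounds suffices, and Beigel, Margulis, and Spielman [4] reduced the constant. Beigel, Hurwood, and Kahale [2] proved that ten rounds suffice for any faulty minority, and that five are necessary when 49% of the processors may be faulty. We know of no later improvement to either bound.

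In a grid computation, a participant can check one task while his own is being checked. Goodrich [8] used this to simulate the algorithm of [2] in nine rounds. He also gave a three-round protocol for 5% cheaters and a five-round protocol for 10%, with stated replication factors of 6 and 12.

Our general plan comes from [2, 3, 4]: grow groups whose members vouch for each other, set aside conflicting groups and chain them together, and connect the survivors by an expander. To handle a bare majority, we compare two explanations of the same reports, as Alon, Mossel, and Pemantle [1] do for nonadaptive testing. Our lower bound builds on the observation, also found in [1], that nobody can be certified in a test graph that is cheap to break into small pieces.

### 1.2 Our Results

For an arbitrary minority of cheaters and sufficiently large $n$, the numbers of rounds are now as follows.

| Setting | Previous upper bound | New upper bound | Lower bound |
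|---|---|---|---|
| Parallel fault diagnosis | 10 [2] | **7** (Theorem 7) | 5 [2] |
| Grid computation | 9 [8] | **5** (Theorem 8) | **4** (Theorem 12) |

The grid lower bound requires that cheaters be free to answer replicated tasks correctly. The upper bound holds with or without this freedom.

Two ideas account for most of the savings. First, groups of only twelve participants, tested along the line graph of a 4-regular graph of high girth, can in one round be either merged into arbitrarily large groups or set aside without losing the good majority. Second, the large groups start checking everyone else in the same round in which they are being certified. Nearly half of these checks may be worthless, but an amortized analysis shows that the others certify enough participants to finish in one more round.

## 2 Grid Checking and Fault Diagnosis

Each of $n$ participants is *good* or *bad*, and more than $n/2$ are good. When $u$ *tests* $v$, he reports yes or no. A good $u$ reports yes exactly when $v$ is good, and a bad $u$ may report anything. The supervisor chooses each round after seeing the earlier reports, and must always determine everyone's status. We use two kinds of rounds.

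- *The matching model.* Each participant takes part in at most one test per round.
- *The grid model.* Each participant makes at most one test, and is tested at most once, per round.

As in [8], every participant in a grid first commits to an answer to his own task, and this preliminary round is not counted. The bad participants are those whose committed answers are wrong. There are no traitors, that is, everyone else always answers correctly. A test of $v$ by $u$ consists of $u$ repeating $v$'s task, and its report is yes if the answers agree. The formal definition in [8] makes a cheater err on every task, but the protocols there do not need this, and we allow a cheater any answer on a replicated task.

A *scenario* is a set of more than $n/2$ participants that could be the good set, given the reports so far. A participant is *settled* if he has the same status in all scenarios, and *known good* if he belongs to all of them. We often use the following observation.

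> (∗) If $u$ belongs to two scenarios, then everyone tested by $u$ has the same status in both.

In a given scenario, the *surplus* of a set is its number of good members minus its number of bad members, and its *deficit* is the negative of this. The total surplus is always positive.

A *team* is a set that is entirely good or entirely bad in each scenario. Teams test each other through their members, so a team of size $m$ can take part in $m$ tests per round. Two teams *conflict* if no scenario contains both. A *mutual test* of two teams is one test in each direction. If both reports are yes, it *passes* and their union is a team. Otherwise they conflict.

A *pair* consists of two disjoint conflicting teams of equal size. Its deficit is zero if one team is good, and equals its size otherwise. A *link* from one pair to another consists of each team of the first testing each team of the second.

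**Lemma 1** *One more round suffices if the unsettled participants can be covered by no more teams than there are known good participants. This holds, in particular, if at most $n/4$ participants are unsettled.*

**Proof:** Have a different known good participant test each of these teams. If at most $n/4$ participants are unsettled, then more than $n/4$ are known good. ∎

**Lemma 2** *For every $0<\delta\le 1/100$ there is a $d$ such that, for all large $N$, some $d$-regular graph on $N$ vertices has these properties.*

*(a) Every set $U$ of at most $3\delta N$ vertices has at least $2|U|$ neighbors outside $U$.*

*(b) Every set $W$ of more than $3\delta N$ vertices has a connected subset that omits fewer than $\delta N$ vertices of $W$.*

**Proof:** By Friedman's theorem [7], for even $d\ge4$ and all large $N$ there is a $d$-regular graph whose nontrivial eigenvalues have absolute value at most $3\sqrt d$. The expander mixing lemma gives
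$$\bigl|e(U,U')-d|U||U'|/N\bigr|\le 3\sqrt{d|U||U'|}.$$
If (a) fails for $U$, let $U'$ consist of $U$ and its neighbors. Then $d\le 9\delta d+3\sqrt{3d}$, which is false for large $d$.

For large $d$, the same inequality gives an edge between any two sets of at least $\delta N$ vertices. Some component of $W$ therefore has at least $\delta N$ vertices, since otherwise the components could be divided into two such sets. The rest of $W$ then has fewer than $\delta N$ vertices. ∎

## 3 Improved Protocols for an Arbitrary Minority

We work in the matching model until Section 3.5. The algorithm uses a small constant $\gamma$, fixed in Section 3.4, and a large constant $K$, fixed in Section 3.3 in terms of $\gamma$. Let $\Gamma$ be a finite 4-regular graph of girth greater than $K$, which exists by [6].

Whenever we divide objects into groups of a fixed size to form teams or the structures below, the participants in an incomplete group become *leftovers*. There are $O(1)$ of them, and they are idle until round 6.

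### 3.1 Growing Large Teams

Initially everyone is *active*. Each of the following rounds discards some pairs.

1. Match the participants, and for each matched $u,v$ have $u$ test $v$. If the report is no, discard them as a pair.

2. For each remaining $u,v$, have $v$ test $u$. If the report is no, discard them as a pair; in this case $u$ is certainly bad. Otherwise they form a team of size 2.

3. Match these teams and perform mutual tests. Each test yields a discarded pair or a team of size 4.

4. Arrange these teams in cycles of four, with a mutual test on each edge.
   - If at most one test fails, the 16 participants form a team, called a *heavy unit*.
   - If two disjoint edges fail, discard the two corresponding pairs.
   - Otherwise the teams can be named so that $T_1\cup T_2\cup T_3$ is a team and $T_3$ conflicts with $T_4$. Discard the pair $(T_3,T_4)$, and call $T_1\cup T_2$ a *light unit*.

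5. Treating light and heavy units separately, identify the units with the edges of disjoint copies of $\Gamma$. Perform a mutual test between every two units that share an endpoint. Each unit takes part in 12 tests, for which a light unit borrows the members of its $T_3$. The discards of this round are described next.

A *cluster* is a maximal set of units connected by tests that passed in round 5. Each cluster is a team. A cluster and its units are *small* if it has at most $K$ units, and *large* otherwise. Write $u\sim v$ if a failed test of round 5 joins the cluster of unit $u$ to that of unit $v$. We allow $u=v$. No scenario contains both $u$ and $v$ when $u\sim v$.

**Lemma 3** *There is an injection $f$ from the small units to the units such that $u\sim f(u)$ for all $u$.*

**Proof:** We verify Hall's condition, writing $\mathcal N$ for neighborhoods under $\sim$. Let $T$ be a set of small units, and let $I$ consist of its members with no neighbor in $T$. Then $\mathcal N(T)$ contains the disjoint sets $T\setminus I$ and $\mathcal N(I)$, so it suffices to show that $|\mathcal N(I)|\ge |I|$.

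Let $I^*$ be the union of the clusters meeting $I$. No test between units of $I^*$ failed, so these clusters are vertex-disjoint subgraphs of the copies of $\Gamma$. By the girth condition they are trees, and hence they cover at least $|I^*|$ vertices. By 4-regularity, at least $2|I^*|$ edges touch these vertices. Each such edge outside $I^*$ failed a test with a unit of $I^*$, and so belongs to $\mathcal N(I)$. Therefore $|\mathcal N(I)|\ge|I^*|\ge|I|$. ∎

The arcs $u\to f(u)$ form disjoint paths and cycles, and each path ends in a large unit. Discard consecutive units in pairs along each of them, starting paths at their beginnings. An odd cycle leaves one unit unpaired, which we set aside as a *spare*. All units that remain active are large.

Let $Z_j$ be the active set after round $j$. A cycle of $2m+1$ units contains at most $m$ good units, so its deficit is at least the size of its spare. Since the total surplus is positive, the spares contain at most $|Z_5|+O(1)$ participants.

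We stop this process at the first $j\le5$ for which $|Z_j|\le\gamma^j n$. If there is such a $j$, there are *few survivors*, and the pairs discarded in round $j$ are reserved for Section 3.4.

Otherwise there are *many survivors*. In that case we pair the odd cycles differently. We split each of their units into halves and pair the second half of $u$ with the first half of $f(u)$, so that no spares remain.

### 3.2 Organizing the Discarded Pairs

While the teams grow, we process the discarded pairs that are not reserved.

Take the pairs from round 1 two at a time, say $\{a,b\}$ and $\{a',b'\}$. In rounds 2 and 3, perform the tests on the directed cycle
$$a\to a'\to b\to b'\to a.$$
Call an arc *plausible* if its report is yes and the next arc's report is no. Plausible arcs are disjoint, so we can test their reverses in round 4, and each yes produces a team of size 2. At most two of the four participants are good. If two are, they are joined by a plausible arc, and so they form one of the teams produced.

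Take the pairs from round 2 two at a time as well. One member of each is certainly bad, and a mutual test of the other two members, in rounds 3 and 4, gives the same guarantee.

According as zero, two, or one teams are produced, the four participants form a *cell* of one of the following types.

- *Type A:* four participants, at most one of whom is good.
- *Type B:* a pair whose teams have size at least 2.
- *Type C:* a team of size 2, called the *core*, and two other participants. If the core is good, the others are bad. If it is bad, at most one of them is good.

Unreserved pairs from rounds 3, 4, and 5 are also cells of type B. Every cell has nonnegative deficit in every scenario.

Form three lists: the C cells, the B cells with teams of size 2, and the other B cells. The first two lists are complete after round 4. In round 5, each core tests the next core in the first list, and cell $2i-1$ is linked to cell $2i$ in the second list, for every $i$.

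A *window* is a run of consecutive cells in a list. A B window must have even length and start at an odd position. We choose the windows after round 5, and in round 6 we supply all missing links from each cell of a B window to the next. A team of size 2 is involved in at most one such link. A larger team, which has size at least 4, is involved in at most two. In either case, each team of the first cell has two members still free in round 6.

### 3.3 Coping with Many Survivors

Let $\varepsilon=\gamma^5$ and $k_0=\lceil10/\varepsilon\rceil$. Let $\delta$ be a sufficiently small absolute constant times $1/k_0$, and take $d$ from Lemma 2. Choose integers $p\ge(2d+1)/\delta$ and $K\ge 8p^2/\varepsilon$.

Divide the active members of each large cluster into *squads* of size $p$. Let $N$ be the number of squads, and put $z=pN$. Let $R$ consist of the leftovers and the active participants outside the squads. There are at most $n/K$ large clusters, so for large $n$,
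$$z\ge\varepsilon n/2\qquad\text{and}\qquad |R|\le pn/K+O(1)\le N.$$

In round 6, the squads perform mutual tests along the graph of Lemma 2, and each member of $R$ tests a different squad. This occupies at most $2d+1$ members of each squad. Let $W$ be the set of squads that are actually good.

**Lemma 4** *After round 6, a set $G\subseteq W$ with $|W\setminus G|<\delta N$ is known good.*

**Proof:** Let $S$ be the true scenario and $S'$ any scenario. Let $I$ be the set of squads in both, let $O$ be the set of squads in neither, and put $r=|R\cap S\cap S'|$. Adding the total surpluses of $S$ and $S'$, to which no cell contributes positively, gives
$$r+p|I|-p|O|>0.$$
By (∗), $r\le|I|+|O|$. Hence $(p+1)|I|>(p-1)|O|$, and so $|O|<2|I|$. Also by (∗), every neighbor of $I$ outside $I$ lies in $O$. Lemma 2(a) now gives $|I|>3\delta N$.

In particular, Lemma 2(b) applies to $W\supseteq I$ and yields a connected set $G$ that does not depend on $S'$. All tests within $G$ passed, so $G$ is a team. Since $I$ meets $G$, all of $G$ is good in $S'$. ∎

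Put $x=\max\{0,\,2|W|/N-1\}$ and $\rho=(1+x)/2$. The total deficit $D$ of the cells in the true scenario satisfies
$$0\le D<(2|W|/N-1)z+N\le xz+N. \tag{1}$$
It follows that $|G|/N=\rho+O(\delta)$. The supervisor does not know $x$, which appears only in the analysis.

**Choosing the jobs.** The other members of the squads spend round 6 testing cells. We call these tests *probes* and organize them into *jobs*.

- An *open job* probes every part of one cell. It is charged 4 probes for an A cell, and 3 for a B or C cell.
- An *ignored job* consists of one A cell and has no probes.
- A *window job of order $k\ge2$* has 2 probes and takes one of two forms. It may be a B window of $2\lceil k/2\rceil$ cells, probed at both teams of its first cell. Or it may be a C window of $k$ cells, probed at its first and last cores. In such a C window, each core except the first also tests its predecessor in round 6, so that every core takes part in at most two tests.
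- An *idle job* has no cells and is charged 1 probe.

Consider the following sequence of plans.

1. All cells are in open jobs.
2. The open B and C jobs are gradually replaced by windows of order 2.
3. The open A jobs are gradually replaced by ignored jobs.
4. For $k=2,3,\dots$, the windows of order $k$ are gradually replaced by windows of order $k+1$.

To replace gradually, move a dividing point along a list one cell at a time, using the new jobs on one side and the old jobs on the other. Rounding leaves $O(k)$ cells in no job, and each step changes the number of probes by $O(1)$.

We use the first plan with at most $z$ probes, padding it with idle jobs if it is plan 1. It then has $z-O(1)$ probes. No window has order above $k_0$, since $2n/k_0<z$.

Sort the jobs by kind, order, and list, and deal each of the $O(1)$ sorts equally among the squads, leaving fewer than $N$ of each undealt. Each squad receives at most $p$ probes, and abandons at most $2d+1$ jobs to make room for its other tests. The tests inside windows are performed regardless.

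A job is *live* if it is carried out by a squad in $G$. Among $m$ jobs of any sort that uses probes, the number of live jobs is
$$\rho m+O(\delta m+dN)=\rho m+O(\delta z). \tag{2}$$

**The value of a job.** The *value* $V$ of a job is the number of known good participants in its cells after round 6, minus the least number of teams covering their unsettled participants. If the job is live, we add the number of probes charged to it. This last term counts known good squad members.

The participants outside all jobs can be covered by $N+|R|+O(k_0)\le3N$ teams. By Lemma 1, it therefore suffices to prove that $\sum V\ge3N$.

Let $\Delta$ be the true deficit of a job's cells. We claim the following lower bounds on $V+\lambda\Delta$, for $\lambda\ge1/2$ in the first four rows and $\lambda\ge1$ in the last two.

| Job | Probes | If live | Always |
|---|---|---|---|
| Idle | 1 | $1$ | $0$ |
| Ignored | 0 | $2\lambda-4$ | $2\lambda-4$ |
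| Open A | 4 | $2\lambda+5$ | $2\lambda-4$ |
| Open B or C | 3 | $\min\{5,\ 2\lambda+3\}$ | $-3$ |
| B window of $\ell$ cells | 2 | $\min\{2\ell+2,\ 4\lambda+4-2\ell\}$ | $-2\ell$ |
| C window of $k$ cells | 2 | $\min\{2k+2,\ 4\lambda+1-2k\}$ | $-2k-1$ |

A live open job settles its cell. An A cell has one good member and deficit 2, or none and deficit 4. A B or C cell has at least two good members or deficit at least 2. These facts give the first four rows.

A B window is covered by $2\ell$ teams. If it is live and $\Delta=0$, the good team of each cell settles the next cell, so $V\ge2\ell+2$. If it is live and $\Delta>0$, then $\Delta\ge4$. Its first cell is still settled, so $V\ge 2-2(\ell-1)$.

Now consider a C window with $i$ bad cores, so that $\Delta\ge2i$. Consecutive cores have tested each other, so each run of good cores is a team. The window is thus covered by $2k+2i+1$ teams, which gives the last column. Suppose it is live.

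- If $i=0$, then $V=2k+2$.
- If $i=1$, only the two non-core members of one cell can be unsettled. Hence $V+\lambda\Delta\ge2k-2+2\lambda$. As $k\ge2$, this exceeds $2\lambda+3/2$, the average of the two entries in the minimum.
- If $i\ge2$, every core is settled except possibly those strictly between the first and last bad cores, and these are covered by $2i-3$ teams. Hence
$$V+\lambda\Delta\ge 2-2k-(2i-3)+2\lambda i\ge4\lambda+1-2k.$$

This proves the table. Define the *margin* of a job to be
$$\Phi=\rho\,(\text{live bound})+(1-\rho)\,(\text{other bound})-\lambda x\,(\text{probes}).$$

**Lemma 5** *For each plan and each $x\in[0,1]$, there is a $\lambda=O(k_0)$, in the range required by the table, for which every job of the plan has margin at least $1/10$.*

**Proof:** An ignored job has margin $2\lambda-4$. An open A job has margin
$$(1-x)(2\lambda+\tfrac12)+x(5-2\lambda),$$
which is at least $1/2$ when $\lambda\le9/4$. A C window of order $k$ has margin $\min\{\Phi_1(k),\Phi_2(k)\}$, where
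$$\Phi_1(k)=\tfrac12+x(2k+\tfrac32-2\lambda),\qquad \Phi_2(k)=2(\lambda-k)+x.$$
A B window of order $k$ has margin
$$\min\{1+x(2\ell+1-2\lambda),\ 2(\lambda-\ell+1)+2x\},$$
which is no smaller because $k\le\ell\le k+1$. We treat the four stages in turn.

1. Take $\lambda=1/2$. Idle jobs have margin $1/2$, and open B and C jobs have margin $1/2+2x$.
2. Take $\lambda=2.05-x/2$. Open B and C jobs have margin $1-2.15x+1.5x^2>0.2$. Also $\Phi_1(2)\ge1/2$ and $\Phi_2(2)=0.1$.
3. Take $\lambda=9/4$. Ignored jobs have margin $1/2$, and $\Phi_1(2)=\Phi_2(2)=1/2+x$.
4. With windows of orders $k$ and $k+1$, take $\lambda=k+1.05-x/2$. Ignored jobs have margin at least $1.1$. Moreover,
$$\Phi_1(k+1)\ge\Phi_1(k)=\tfrac12+x(x-0.6)>0.4,\qquad \Phi_2(k)\ge\Phi_2(k+1)=0.1.\quad∎$$

Fix this $\lambda$. There are at least $z/4-O(1)$ jobs, and all table entries are $O(k_0)$. Summing the table and using (2), we obtain
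$$\sum V+\lambda D\ \ge\ \frac z{40}+\lambda xz-O(k_0\delta z).$$
By (1) and $N\le\delta z$, this gives $\sum V\ge z/40-O(k_0\delta z)$. The implied constant is absolute, so our choice of $\delta$ makes this at least $3N$. Round 7 then completes the diagnosis.

### 3.4 Coping with Few Survivors

Suppose the process stopped after round $j$, and put $\theta=\gamma^{j-1}$. Let $E$ consist of the active participants, the spares, and the leftovers. For small $\gamma$ and large $n$, we have $|E|\le3\gamma\theta n$, while the reserved pairs contain at least $\theta n/2$ participants. The total deficit outside $E$ is less than $|E|$. Almost every reserved pair therefore contains a good team, and we build the expander from these pairs.

A *hub* is a set of at most 48 participants containing at most two disjoint *designated* teams, each of size at least 6, such that one of the following holds in every scenario.

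- The hub is *sound*: one designated team is good, everyone else is bad, and the deficit is zero.
- No designated team is good, and the deficit is at least 2.

If $j=5$, each reserved pair is already a hub. Otherwise, arrange the reserved pairs in rings of six.

For $j=1,3,4$, link each pair to the next one in its ring. This takes four, two, and one rounds respectively, so it ends in round 5. Consider the ways of choosing one team from each pair so that each chosen team reported yes on the next chosen team and no on that team's partner. Designate the union of each such choice, which is a team. One chosen team determines all the others, so there are at most two choices and they are disjoint. If all six pairs contain good teams, those teams form one of the choices. Hence the ring is a hub.

For $j=2$, the six members who might be good test each other cyclically in rounds 3 and 4, and we designate them if all reports are yes. In every case we have at least $\theta n/100$ hubs after round 5.

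Links involving hubs use their designated teams. A hub can take part in three links in round 6.

Choose a new, small absolute constant $\delta$, take $d$ from Lemma 2, and put $L=2d+8$. A *relay* is a sequence of $L$ hubs, each linked to the next. Each hub in its first half can receive one further link, and each hub in its second half can send one. A relay is sound if all its hubs are. Put $N=\lfloor\theta n/(1000L)\rfloor$, and take $\gamma$ small enough that $2|E|\le N$. Round 6 consists of the following tests.

1. Form $N$ *central* relays, and link them in both directions along the edges of the graph of Lemma 2.
2. Give each member of $E$ a *private* relay. He tests one designated team of its first hub, if there is one. Link each private relay to two central relays, using no central relay twice.
3. Put the unused hubs in a fourth list. Cut each of the four lists into at most $N$ windows of $O(n/N)$ participants, omitting at most one cell per list. Supply the links within B windows and hub windows.
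4. Assign at most four windows to each central relay, and link the relay to the first cell or hub of each. For a C cell, this means that the designated teams test its core.

Let $W$ be the set of central relays that are actually sound. Then $|W|\ge N-|E|$. Let $G\subseteq W$ be given by Lemma 2(b).

**Lemma 6** *After round 6, every hub in the second half of a relay of $G$ has a known good designated team.*

**Proof:** Let $S$ be the true scenario and $S'$ any scenario. Say that they *agree* on a hub if some designated team is good in both, and on a relay if they agree on every hub in its second half. By (∗), agreement passes along a link to any hub that is sound in $S$. It therefore passes along a link to any relay that is sound in $S$.

Call a relay *flawed* if it is unsound in $S$ or in $S'$. Suppose $f_1$ private relays and $f_2$ central relays are flawed, and put $r=|E\cap S\cap S'|$. In the sum of the surpluses of $S$ and $S'$, the set $E$ contributes at most $2r$, each flawed relay contributes at most $-2$, and nothing else contributes positively. Hence
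$$f_1+f_2<r.$$

Consider a member of $E\cap S\cap S'$ whose private relay is not flawed. The team he tested has the same status in $S$ and $S'$, and its hub is sound in both. The scenarios thus agree on that hub, and hence on the relay.

Let $U$ be the set of unflawed central relays on which the scenarios agree. Step 2 gives $|U|+f_2\ge2(r-f_1)$, so $|U|>f_2$. Every neighbor of $U$ outside $U$ is flawed, so Lemma 2(a) forces $|U|>3\delta N$. Since $U\subseteq W$, it meets $G$, and agreement spreads throughout $G$. As $S'$ was arbitrary, the lemma follows. ∎

A window of deficit zero that is assigned to a relay of $G$ is now completely settled. At most $\delta N+|E|$ central relays lie outside $G$, and at most $|E|$ windows have positive deficit. There are at most $|E|$ cells of type A, and the relays contain at most $96LN\le n/10$ participants. The number of unsettled participants is therefore at most
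$$\frac n{10}+O(|E|+1)+O\!\left(\frac nN\right)(\delta N+|E|)\ \le\ \frac n{10}+O(\delta+\gamma L)\,n.$$
Choosing first $\delta$ and then $\gamma$ small enough, independently of $K$, makes this at most $n/4$. Lemma 1 applies, which finishes the second case and proves our main result.

**Theorem 7** *For all sufficiently large $n$, a deterministic algorithm identifies all bad participants in seven rounds of the matching model, provided that fewer than $n/2$ are bad.*

### 3.5 Adapting the Protocol to Grid Computations

In the grid model, a team of size $m$ can make $m$ tests and also receive $m$ tests in one round. This permits the following schedule.

1. Match the participants and perform mutual tests, obtaining discarded pairs and teams of size 2.
2. Perform the four-cycle step on these teams. Heavy units now have 8 members, and light units have 4 and can borrow 2.
3. Perform the step with $\Gamma$, in which each unit makes six tests and receives six.
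4. Perform the former round 6, together with all tests inside windows.
5. Apply Lemma 1.

We use the stopping rule for $j\le3$, and take $\varepsilon=\gamma^3$. It remains to check that the other tests fit.

Pairs from round 1 become cells by testing their directed cycles in round 2 and reversing the plausible arcs in round 3. If these pairs are reserved instead, their rings are linked in rounds 2 and 3. Rings of pairs reserved in round 2 are linked in round 3.

Every core and every team in a B cell, including a half-unit, has at least two members. In round 4 it makes at most two tests and receives at most two, counting probes and links from relays. Designated teams now have at least four members. This is enough, since a hub sends at most two links and receives at most two.

The analysis used team sizes only for scheduling and for the stated properties of cells and hubs, so it applies unchanged.

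**Theorem 8** *For all sufficiently large $n$, a deterministic algorithm identifies all false answers in a grid computation without traitors in five checking rounds, provided that fewer than $n/2$ participants cheat. Each task is replicated at most once per round, and hence at most five times.*

## 4 The Limits of Three Rounds

We now show that no three-round grid protocol can tolerate fractions of cheaters arbitrarily close to one half. Each participant still makes at most one test per round, but in this section he may be tested any number of times. We may assume that everyone tests exactly one other participant, his *target*, in each round.

The supervisor gains nothing by comparing different copies of a task. The adversary fixes one alternative to each committed answer, and a tester returns the committed answer to report yes and the alternative to report no. In any scenario, we can take the committed answer to be correct exactly when its owner is good, and the alternative to be correct otherwise. Here cheaters sometimes answer a replicated task correctly, and the supervisor, as in [8], evaluates no task himself.

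### 4.1 Answering the First Round

A *pseudoforest* is a graph with at most one cycle in each component. We use a result of Borradaile, Eppstein, and Zhu.

**Lemma 9 ([5, Theorem 1])** *Every graph with $m$ edges can be made a pseudoforest by deleting at most $2m/9$ vertices.*

A pseudoforest on at most $n$ vertices can be broken into components of size at most $M$ by deleting at most $2n/M$ vertices. First break the cycle of each component larger than $M$. Then repeatedly delete a lowest vertex whose subtree has more than $M$ vertices.

Let $F$ be the directed graph of first-round tests. Each of its components contains exactly one cycle. Given a set $S$, a *fork* is a member of $S$ whose first-round target is also in $S$. Call $S$ *shallow* if no fork has a fork as its first-round target. Call a component *balanced* if it has at most 100 vertices and is bipartite with equal sides.

**Lemma 10** *Every component $C$ that is not balanced contains a shallow set $S$ with*
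$$|S|-|C\setminus S|-\tfrac89\,(\text{number of forks})\ \ge\ |C|/900.$$

**Proof:** If $C$ has a vertex with no incoming arc, fix one such vertex $s$. Choose a vertex $u$ on the cycle, different from the target of $s$ if $s$ exists. Deleting the arc leaving $u$ gives a tree directed toward its root $u$.

Suppose $|C|>100$. Working from the leaves, label a vertex 2 if it has a child labeled 1, otherwise 1 if it has a child labeled 0, and otherwise 0. The numbers of vertices with each label satisfy $n_0\ge n_1\ge n_2$. Let $S$ consist of the vertices other than $u$ labeled 0 or 1. Forks have label 0 and their targets have label 1, so $S$ is shallow. The left side of the inequality is at least
$$n_0-2-\tfrac89n_0\ge |C|/27-2\ge|C|/900.$$

Suppose $|C|\le100$, and two-color the tree. If the color classes are unequal, take the larger. Its only possible fork is $u$, so the left side is at least $1/9$.

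If the classes are equal, then the cycle is odd, because $C$ is not balanced. Since $|C|$ is even, $s$ exists. Take $s$ together with the class not containing it. The only possible forks are $s$ and $u$, neither of which targets the other, and the left side is at least $2/9$. ∎

### 4.2 Keeping One Participant in Doubt

Given a set $S$, let $G_S$ be the directed graph of tests between members of $S$ in the first two rounds. The *ancestors* of a vertex are the vertices that can reach it in $G_S$, including itself. All implied constants below are absolute.

**Lemma 11** *The adversary can answer two rounds so that there are sets $P\subseteq S$, and a set $Q$ disjoint from $S$, with the following properties.*

1. *$S$ is a scenario with surplus $\Omega(n)$.*
2. *No arc of $G_S$ leaves $P$, and every vertex of $S\setminus P$ has $O(1)$ ancestors.*
3. *$|Q|\ge3|P|+\Omega(n)$, and each member of $Q$ reported yes exactly on those of his targets that lie in $P$.*

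**Proof:** Let $\eta=10^{-4}$, and choose constants $M\gg M_0\gg1/\eta$.

*Case 1: at least $\eta n$ vertices lie in unbalanced components.* Let $S$ consist of the sets from Lemma 10 and one side of each balanced component. Remove from $S$ the at most $n/M_0$ vertices whose in-degree in $F$ exceeds $M_0$. From now on, "fork" refers to this set. In round 1, the forks report yes and everyone else reports no. Each fork targets a non-fork of in-degree at most $M_0$, so at least $n/(M_0+1)$ participants report no. Let $Q$ be any $\lceil n/M\rceil$ of them.

Once round 2 is announced, forks have out-degree at most two in $G_S$, and other vertices have out-degree at most one. From each arc leaving a fork, follow the unique walk to the next fork, if there is one, and join the two forks in an auxiliary graph. Ignore loops and repeated edges. This graph has at most twice as many edges as vertices. By Lemma 9, removing at most $4/9$ of the forks from $S$ makes it a pseudoforest.

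The non-forks also induce a pseudoforest in $G_S$. Remove $O(n/M)$ further vertices so that both pseudoforests have components of size at most $M$, all in-degrees in $G_S$ are at most $M$, and $S$ avoids $Q$. With each removed vertex, also remove the at most $M_0$ forks that targeted it in round 1. By shallowness, the remaining set is consistent with round 1. Its surplus is at least
$$\eta n/900-2n/M_0-O(M_0n/M)=\Omega(n).$$

A directed path in $G_S$ now contains at most $M$ forks and at most $M$ consecutive non-forks. In-degrees are bounded too, so every vertex has $O(1)$ ancestors. Set $P=\emptyset$.

*Case 2: fewer than $\eta n$ vertices lie in unbalanced components.* Make those vertices bad. Choose a union $H$ of balanced components with $2\eta n\le|H|\le2\eta n+100$, and make all of $H$ good. In round 1, the members of $H$ report yes and everyone else reports no. In each remaining balanced component, either side can still be chosen as its good part.

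Once round 2 is announced, start a walk from each member of $H$ in turn, following second-round tests. Stop at a bad vertex or a repeated vertex. On entering an undecided component, choose its good side so that the vertex just reached is bad. Each walk decides at most one component. Afterward, decide the other components arbitrarily.

Let $S$ be the resulting good set, and let $P$ be the set reachable from $H$ in $G_S$. The first-round arcs of $G_S$ all lie within $H$, so $P$ lies on the walks. The components meeting $P$ thus contain at most $101|H|<0.03n$ vertices.

The set $S\setminus P$ receives no arc from $P$ and has out-degrees at most one. Removing at most $2n/M$ of its vertices therefore leaves each with at most $M$ ancestors. This is consistent with round 1, and leaves surplus at least $\eta n-4n/M$. Let $Q$ be the set of bad vertices in balanced components disjoint from $P$. Then $|Q|>0.48n$.

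In both cases, the members of $S$ answer round 2 truthfully, and everyone else reports yes exactly when his target is in $P$. ∎

Now let round 3 be announced. At most $3|P|$ participants are tested by members of $P$ over the three rounds. Among the $\Omega(n)$ other members of $Q$, some $w$ has only $O(1)$ testers in all.

Consider the testers of $w$ in all three rounds and his targets in the first two. For each of them that lies in $S\setminus P$, delete all its ancestors from $S$. The resulting set $S^*$ contains $P$ and has lost only $O(1)$ members. It is consistent with the first two rounds, because we deleted a set closed under taking ancestors. Have everyone answer round 3 as though $S^*$ were the good set.

No member of $S^*$ has tested $w$, and all three reports of $w$ are truthful with respect to $S^*$. Both $S^*$ and $S^*\cup\{w\}$ are therefore scenarios of surplus $\Omega(n)$, and the supervisor cannot determine whether $w$ cheated.

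**Theorem 12** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Suppose each participant repeats at most one task per round, the supervisor evaluates none, and cheaters may return any answer on replicated tasks. Then no deterministic three-round algorithm always identifies all cheaters when there may be up to $(1/2-c)n$ of them, regardless of its replication factor.*

## 5 Conclusion and Future Directions

For large systems with an honest majority, parallel fault diagnosis needs between five and seven rounds. Grid checking against cheaters who may answer checks arbitrarily needs either four or five. We have not determined either number exactly.

Our constants make the required $n$ very large, and we have not bounded the time the supervisor needs to work out who is known good. It would be useful to achieve the same numbers of rounds for systems of realistic size with an efficient supervisor.
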